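# Refinement of Approximate Bilinear Computation to Arbitrary Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of approximating Kronecker powers of an arbitrary bilinear map, and prove that the worst-case exponent does not depend on the accuracy. Subexponentially small correlation with the true map, an unbiased randomized formula, and exponentially small error at any prescribed rate all give the same exponent. Integer instances can be evaluated exactly with that exponent. It follows that an approximate formula for matrix multiplication, even one with large error, can replace an exact formula in Strassen's algorithm for general bilinear maps. It also follows that a weak correlation version of the asymptotic rank conjecture already refutes the set cover conjecture.

## 1 Introduction

A tensor $\mathcal T\in\mathbb C^{d\times d\times d}$, which we say has *size* $d$, defines the bilinear map $\mathcal T(\mathbf x,\mathbf y)_k=\sum_{i,j}\mathcal T_{ijk}x_iy_j$. A *bilinear computation* with $R$ products is a formula

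$$z_k=\sum_{r=1}^R w_{kr}\Big(\sum_i u_{ir}x_i\Big)\Big(\sum_j v_{jr}y_j\Big). \tag{1}$$

It evaluates the map of the tensor $\mathcal Y$ with entries $\sum_r u_{ir}v_{jr}w_{kr}$. The least $R$ for which $\mathcal Y$ has such a formula is its *rank*. Let $\|\cdot\|$ be the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$ conjugate linear in the first argument. If (1) is used in place of $\mathcal T$, the output error is at most $\|\mathcal Y-\mathcal T\|\|\mathbf x\|\|\mathbf y\|$.

Applying a bilinear map recursively through $N$ levels gives the Kronecker power $\mathcal T^{\otimes N}$, of size $d^N$. Matrix multiplication and the convolutions used in exponential time algorithms have this form. The *worst-case tensor exponent* $\sigma$ is the infimum of all $s$ such that $\operatorname{rank}\mathcal T^{\otimes N}\le d^{sN}$ for every $d\ge2$, every $\mathcal T$ of size $d$ and all large $N$. Strassen [20] proved $\sigma\le 2\omega/3$, where $\omega\le 9/4$ [16] is the exponent of matrix multiplication. The extended asymptotic rank conjecture states that $\sigma=1$; see [14].

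Formulas found by numerical search often cannot be made exact. Let $\mathcal X_n$ be the tensor of $n\times n$ matrix multiplication, so that $\|\mathcal X_n\|^2=n^3$. Malik and Becker [15] call a formula with $\|\mathcal Y-\mathcal X_n\|\le\tau$ an *approximate bilinear computation*, or $(n,\tau)$-ABC. They show that random signs and permutations make it correct in expectation whenever

$$\kappa=1-\langle\mathcal X_n,\mathcal Y\rangle/n^3\neq1 .$$

Averaging independent runs then reduces the error, but slowly. Reaching error $d^{-aN}$ in a problem of size $d^N$ multiplies the work by $d^{2aN}$. At the accuracy needed to recover integer outputs by rounding, this cancels the advantage of a fast formula. We show that, for the class of all bilinear maps, this factor can be removed.

We call $\mathcal T$ a *unit* tensor if $\|\mathcal T\|=1$, and for such a tensor we write

$$\operatorname{cor}(\mathcal T,r)=\sup\{|\langle\mathcal T,\mathcal Y\rangle|/\|\mathcal Y\| : \mathcal Y\ne0,\ \operatorname{rank}\mathcal Y\le r\}.$$

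**Definition 1 (Approximate exponents).** Each exponent below is the infimum of all $s\ge0$ for which the stated property holds for every $d\ge2$ and every unit tensor $\mathcal T$ of size $d$.

1. $\sigma_{\rm cor}$: we have $\operatorname{cor}(\mathcal T^{\otimes N},d^{sN})^{1/N}\to1$.
2. $\sigma_{\rm ran}$: for all large $N$ there are a number $r$ and a random tensor $\hat{\mathcal Y}$, taking finitely many values of rank at most $r$, such that $\mathbb E\hat{\mathcal Y}=\mathcal T^{\otimes N}$ and $r\,\mathbb E\|\hat{\mathcal Y}\|^2\le d^{sN}$.
3. $\sigma(a)$, for $a>0$: for all large $N$ there is a $\mathcal Y$ with $\operatorname{rank}\mathcal Y\le d^{sN}$ and $\|\mathcal Y-\mathcal T^{\otimes N}\|\le d^{-aN}$.

The meaning of "large $N$" may depend on $\mathcal T$. The first property allows the relative error to tend to 1. The third demands an error smaller than a prescribed inverse power of the problem size.

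Our results are as follows.

- **Accuracy does not affect the exponent.** We have $\sigma_{\rm cor}=\sigma_{\rm ran}=\sigma(a)$ for every $a>0$ (Theorem 6). We denote the common value by $\sigma_*$.
- **Approximate formulas give exact algorithms.** The $N$th power of any integer tensor of size $d$ can be evaluated exactly and deterministically in $O(d^{sN})$ bit operations, for every $s>\sigma_*$ and inputs of bounded length (Theorem 9).
- **One ABC is enough.** Every ABC with $R$ products and $\kappa\ne1$ gives $\sigma_*\le\frac23\log_n(R\nu)$, where $\nu=\|\mathcal Y\|^2/(|1-\kappa|^2n^3)$ (Theorem 8). This is Strassen's bound for an exact formula with $R\nu$ products, and $\tau$ need not be small.
- **Hardness of exact evaluation implies hardness of weak approximation.** For example, the set cover conjecture implies that the powers of some fixed tensor have exponentially small correlation with every tensor of rank $d^{1.08N}$ (Corollary 12).

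The exact algorithms end with a rounding step, so we do not prove that $\sigma_*=\sigma$. Section 4 discusses this and the other limits of the results.

### 1.1 Related work

Bini [5] converts approximate formulas into exact ones when the error can be made arbitrarily small without adding products. Schönhage [18] treats formulas that correctly compute a partial matrix product, and Karppa and Kaski [13] use random formulas that omit terms. None of these conversions applies to a fixed formula with arbitrary errors in its coefficients. Alman and Zhang [3] use tensors that are only correlated with matrix multiplication to detect a planted pair of correlated vectors. Uffenheimer and Weinstein [21] study approximate products computed by convolutions. Hirahara and Shimizu [11] correct matrix multiplication algorithms over finite fields that get a fraction of the output entries right.

Kaski and Michałek [14] construct universal tensors for $\sigma$, using the fact that the $N$th powers of tensors of a fixed size span a space of dimension polynomial in $N$. We use the same fact in Proposition 3. Christandl et al. [9] prove that the sublevel sets of asymptotic rank are Zariski closed. A sufficiently good approximation therefore certifies a bound on asymptotic rank, but the required accuracy depends on the tensor. Alman and Li [1] give further exact upper bounds on asymptotic rank.

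Yan and Gan [22] determine the approximate slice rank of tensor powers as a function of the precision. Alman and Liang [2] prove hardness amplification for the rigidity of Kronecker powers of matrices, where error is counted in entries. We know of no earlier result showing that the worst-case exponent for tensor rank is independent of the accuracy.

Several of our tools are borrowed. The polynomial in Proposition 2 is a standard one for approximating the AND function [8, 12], and its use to reduce error while controlling rank follows Arad et al. [4]. The truncated expansion in Proposition 5 is in the style of Smolyak [19], and repeatedly approximating a residual is the idea of classical iterative refinement. The new step is to express the residual of an approximate formula through the powers of one fixed tensor, at negligible cost in the exponent. Theorem 8 combines the embedding of [20], presented algorithmically in [7], with the randomization of [15].

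## 2 Refinement of approximate bilinear computation

Section 2.1 bounds ranks, assuming exact arithmetic. Section 2.2 turns these bounds into algorithms on integers.

We use the following facts throughout. Rank is subadditive, it is submultiplicative under $\otimes$, and it is at most $d^2$ in size $d$. The norm is multiplicative under $\otimes$. Applying a linear map to each of the three modes separately does not increase rank. Passing to a subtensor increases neither rank nor norm.

The sequence $\operatorname{cor}(\mathcal T^{\otimes N},d^{sN})$ is positive and supermultiplicative in $N$. By Fekete's lemma,

$$\lim_{N\to\infty}\operatorname{cor}(\mathcal T^{\otimes N},d^{sN})^{1/N}=\sup_{N\ge1}\operatorname{cor}(\mathcal T^{\otimes N},d^{sN})^{1/N}. \tag{2}$$

If $\mathcal T$ is the unit diagonal tensor with equal entries, flattening to a matrix gives $\operatorname{cor}(\mathcal T^{\otimes N},r)^2\le r/d^N$. Hence

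$$1\le\sigma_{\rm cor}\le\sigma(a)\le\sigma\le2. \tag{3}$$

### 2.1 In exact arithmetic

We first turn weak correlation into small error. The rate $c$ obtained here depends on $d$, so this step alone gives no bound on any $\sigma(a)$.

**Proposition 2.** *For every $d\ge2$ and $\eta>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\mathcal T$ be a unit tensor of size $d$, and suppose $|\langle\mathcal T^{\otimes N},\mathcal Y\rangle|\ge e^{-cN}\|\mathcal Y\|>0$. Then there is a $\mathcal Y'$ with*

$$\operatorname{rank}\mathcal Y'\le d^{\eta N}\operatorname{rank}\mathcal Y,\qquad \|\mathcal Y'-\mathcal T^{\otimes N}\|\le e^{-cN}.$$

*Proof.* Choose $\alpha>0$ so small that, with $\beta=3\alpha^{1/4}$,

$$\beta<1,\qquad (e/\beta)^\beta d^{4\beta}\le d^\eta,\qquad 2\alpha\ln\frac{e}{2\alpha}\le\frac{\alpha^{3/4}}2 .$$

Put $c=\alpha^{3/4}/2$, $u=\lceil\alpha N\rceil$ and $v=\lceil\alpha^{1/4}N\rceil$. For large $N$ we have $u\le2\alpha N$ and $u+v\le\beta N$. Let $C_v$ be the Chebyshev polynomial of degree $v$, and define

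$$p(x)=\frac{C_v\big((N+u-2x)/(N-u)\big)}{C_v\big((N+u)/(N-u)\big)}\prod_{j=1}^u\Big(1-\frac xj\Big).$$

Then $p(0)=1$ and $p(1)=\dots=p(u)=0$. For an integer $u<x\le N$, the numerator has absolute value at most 1. The product has absolute value $\binom{x-1}{u}\le(eN/u)^u\le e^{cN}$. The denominator is at least

$$\frac12\bigg(\frac{1+\sqrt{u/N}}{1-\sqrt{u/N}}\bigg)^v\ge\frac12e^{2v\sqrt{u/N}}\ge\frac12e^{4cN}.$$

So for large $N$ we have $|p(x)|\le e^{-2cN}$ at $x=1,\dots,N$.

View a tensor of size $d^N$ as an element of $(\mathbb C^{d\times d\times d})^{\otimes N}$. Let $Q_j$ act on factor $j$ as the orthogonal projection onto the complement of $\mathcal T$, and put $\Lambda=\sum_jQ_j$. This operator is Hermitian, its eigenvalues lie in $\{0,\dots,N\}$, and its kernel is spanned by $\mathcal T^{\otimes N}$. Scale $\mathcal Y$ so that $\langle\mathcal T^{\otimes N},\mathcal Y\rangle=1$, and set $\mathcal Y'=p(\Lambda)\mathcal Y$. Then

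$$\|\mathcal Y'-\mathcal T^{\otimes N}\|\le e^{-2cN}\|\mathcal Y\|\le e^{-cN}.$$

The $Q_j$ are commuting idempotents. Therefore $p(\Lambda)$ is a linear combination of the products $\prod_{j\in J}Q_j$ with $|J|\le\beta N$, and there are at most $(e/\beta)^{\beta N}$ such sets $J$.

Any linear operator on tensors of size $D$ is a sum of $D^4$ operators that act on the three modes separately: expand it in matrix units on the first two modes. Taking $D=d^{|J|}$ shows that $\prod_{j\in J}Q_j$ multiplies rank by at most $d^{4|J|}$. The rank bound follows from the choice of $\alpha$. ∎

For matrix multiplication, the bias of a formula can be removed using the symmetries of $\mathcal X_n$. For a general power we can only permute the $N$ factors. The bias that survives these permutations lies in a small subspace, and we cancel it with formulas for other tensors.

**Proposition 3.** $\sigma_{\rm ran}\le\sigma_{\rm cor}$.

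*Proof.* Fix $s>\sigma_{\rm cor}$, $\eta>0$ and $d\ge2$, and take $c$ from Proposition 2. We begin by making the approximations uniform over all unit tensors $\mathcal S$ of size $d$.

For each $\mathcal S$ there are an $L$ and a $\mathcal Y$ of rank at most $d^{sL}$ with $|\langle\mathcal S^{\otimes L},\mathcal Y\rangle|>e^{-cL}\|\mathcal Y\|$. The same pair works in a neighborhood of $\mathcal S$. By compactness of the unit sphere, we may assume $L\le L_*$ for a constant $L_*$.

Write $N=kL+t$ with $0\le t<L$. The tensor $\mathcal Y^{\otimes k}\otimes\mathcal S^{\otimes t}$ has rank at most $d^{sN+2L_*}$ and correlation at least $e^{-cN}$ with $\mathcal S^{\otimes N}$. By Proposition 2, for all $N$ beyond a threshold independent of $\mathcal S$, there is a $\mathcal Y_{\mathcal S}$ with

$$\operatorname{rank}\mathcal Y_{\mathcal S}\le d^{(s+\eta)N+2L_*},\qquad\|\mathcal Y_{\mathcal S}-\mathcal S^{\otimes N}\|\le e^{-cN}. \tag{4}$$

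Let $\pi$ be a uniformly random permutation of the $N$ factors. Each such permutation preserves rank and norm. The operator $\Pi=\mathbb E\pi$ is the orthogonal projection onto the symmetric subspace $W$, whose dimension is $m=\binom{N+d^3-1}{N}\le(N+1)^{d^3}$.

The unitary group of $\mathbb C^{d^3}$ acts irreducibly on $W$. If $\mathcal S$ is uniform on the unit sphere, Schur's lemma therefore gives the standard identity (see [10])

$$m\,\mathbb E\big[\langle\mathcal S^{\otimes N},\mathcal Z\rangle\,\mathcal S^{\otimes N}\big]=\mathcal Z\qquad\text{for all }\mathcal Z\in W.$$

By Carathéodory's theorem, this identity also holds for some finitely supported distribution of unit tensors $\mathcal S$. Use that distribution, independently of $\pi$, and define a linear map $K:W\to W$ by

$$K\mathcal Z=m\,\mathbb E\big[\langle\mathcal S^{\otimes N},\mathcal Z\rangle\,\Pi\mathcal Y_{\mathcal S}\big].$$

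By (4), $\|K\mathcal Z-\mathcal Z\|\le me^{-cN}\|\mathcal Z\|\le\frac12\|\mathcal Z\|$ for large $N$. Thus $K$ is invertible. Given a unit tensor $\mathcal T$, the tensor $\mathcal Z=K^{-1}\mathcal T^{\otimes N}$ has norm at most 2. Put

$$\hat{\mathcal Y}=m\langle\mathcal S^{\otimes N},\mathcal Z\rangle\,\pi\mathcal Y_{\mathcal S}.$$

Then $\mathbb E\hat{\mathcal Y}=K\mathcal Z=\mathcal T^{\otimes N}$ and $\|\hat{\mathcal Y}\|\le4m$, and $\hat{\mathcal Y}$ satisfies the rank bound in (4). Since $m$ is polynomial in $N$, we get $\sigma_{\rm ran}\le s+\eta$. ∎

Averaging now gives a tradeoff between cost and accuracy that is the same in every size $d$. This uniformity is needed because the refinement below passes to larger and larger tensors.

**Proposition 4.** *For every $\gamma>0$ we have $\sigma(\gamma)\le\sigma_{\rm ran}+2\gamma$.*

*Proof.* Let $s>\sigma_{\rm ran}$, take $\hat{\mathcal Y}$ and $r$ as in Definition 1, and put $V=\mathbb E\|\hat{\mathcal Y}\|^2\ge1$. The mean of $k=\lceil Vd^{2\gamma N}\rceil$ independent copies has expected squared error at most $V/k\le d^{-2\gamma N}$. Some realization therefore has error at most $d^{-\gamma N}$. Its rank is at most $kr\le2d^{(s+2\gamma)N}$. ∎

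The next proposition is the main step. In one round of refinement the accuracy exponents add, while the cost exponents combine by a maximum.

**Proposition 5.** *For all $a,\gamma>0$ and $0<\delta<1$,*

$$\sigma(a+\delta\gamma/2)\le\max\{\sigma(a),\ \sigma(\gamma)+2\delta\}.$$

*Proof.* Let $s>s_0$ be two numbers larger than the right-hand side, and put $a'=a+\delta\gamma/2$. Fix a unit tensor $\mathcal T$ of size $d$. Choose $L$ so large that $D=d^L$ satisfies

$$2^{1+s_0}D^{s_0}<D^s,\qquad 8D^{-(a+\delta\gamma)}<D^{-a'}, \tag{5}$$

and so large that there is a splitting

$$\mathcal T^{\otimes L}=\mathcal Y+\mathcal E,\qquad\operatorname{rank}\mathcal Y\le D^{s_0-2\delta},\qquad\|\mathcal E\|\le D^{-\gamma}.$$

The splitting exists because $s_0-2\delta>\sigma(\gamma)$. Note that $\|\mathcal Y\|\le2$. From now on $L$, $\mathcal Y$ and $\mathcal E$ are fixed, and an integer $k$ tends to infinity.

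For $J\subseteq[k]=\{1,\dots,k\}$, let $\mathcal W_J$ be the $k$-fold Kronecker product with $\mathcal E$ in the positions in $J$ and $\mathcal Y$ elsewhere. Then

$$\mathcal T^{\otimes Lk}=\sum_{J\subseteq[k]}\mathcal W_J. \tag{6}$$

We keep the terms with $|J|\le\delta k$ as they are. Since $\operatorname{rank}\mathcal E\le D^2$, each has rank at most $D^{(s_0-2\delta)k}D^{2\delta k}=D^{s_0k}$.

To approximate the other terms, form the block diagonal tensor

$$\mathcal H=\tfrac12\mathcal Y\oplus D^\gamma\mathcal E .$$

It is nonzero, has size $2D$, and has norm at most $\sqrt2$. It does not depend on $k$, so we may apply the definition of $\sigma(a)$ to $\mathcal H/\|\mathcal H\|$. For all large $k$ this gives a $\mathcal G$ with

$$\operatorname{rank}\mathcal G\le(2D)^{s_0k},\qquad\|\mathcal G-\mathcal H^{\otimes k}\|\le2^kD^{-ak}.$$

In each mode of $\mathcal H^{\otimes k}$, keep only the indices that lie in the second block in the positions in $J$ and in the first block elsewhere. The resulting subtensor is $2^{-(k-|J|)}D^{\gamma|J|}\mathcal W_J$. Let $\mathcal G_J$ be the corresponding subtensor of $\mathcal G$, multiplied by $2^{k-|J|}D^{-\gamma|J|}$. For $|J|>\delta k$ we get

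$$\operatorname{rank}\mathcal G_J\le(2D)^{s_0k},\qquad\|\mathcal G_J-\mathcal W_J\|\le4^kD^{-(a+\delta\gamma)k}.$$

Replace $\mathcal W_J$ by $\mathcal G_J$ in (6) whenever $|J|>\delta k$, and call the sum $\mathcal Z$. There are $2^k$ terms, so

$$\operatorname{rank}\mathcal Z\le\big(2^{1+s_0}D^{s_0}\big)^k,\qquad\|\mathcal Z-\mathcal T^{\otimes Lk}\|\le\big(8D^{-(a+\delta\gamma)}\big)^k.$$

For $N=Lk+t$ with $0\le t<L$, use $\mathcal Z\otimes\mathcal T^{\otimes t}$. This multiplies the rank by at most $D^2$ and leaves the error unchanged. The inequalities in (5) are strict, so for all large $N$ the rank is at most $d^{sN}$ and the error is at most $d^{-a'N}$. Hence $\sigma(a')\le s$. ∎

**Theorem 6.** *For every $a>0$ we have $\sigma_{\rm cor}=\sigma_{\rm ran}=\sigma(a)$.*

*Proof.* Fix $\gamma>0$ and $0<\delta<1$. Proposition 5 and induction on $j$ give

$$\sigma(\gamma+j\delta\gamma/2)\le\sigma(\gamma)+2\delta\qquad\text{for all integers }j\ge0.$$

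The function $\sigma(\cdot)$ is nondecreasing. Together with Proposition 4, this shows that every $a>0$ satisfies

$$\sigma(a)\le\sigma(\gamma)+2\delta\le\sigma_{\rm ran}+2\gamma+2\delta .$$

Letting $\gamma$ and $\delta$ tend to zero gives $\sigma(a)\le\sigma_{\rm ran}$. Proposition 3 and (3) give $\sigma_{\rm ran}\le\sigma_{\rm cor}\le\sigma(a)$. ∎

The proof approximates tensors other than the one we started with. This cannot be avoided, since the corresponding statement for a single tensor is false.

**Example 7.** Let $\mathcal T$ be diagonal of size 2 with entries $\sqrt{1-q}$ and $\sqrt q$, where $0<q<1/2$. In $\mathcal T^{\otimes N}$, keep the entries that contain $qN\pm N^{2/3}$ factors $\sqrt q$. The error tends to zero, and the rank is $2^{(h(q)+o(1))N}$, where $h(q)<1$ is the binary entropy. On the other hand, the smallest singular value of a flattening of $\mathcal T^{\otimes N}$ is $q^{N/2}$. Any smaller error requires rank $2^N$.

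#### 2.1.1 Starting from one formula for matrix multiplication

Let $\mathcal Y$ be an $(n,\tau)$-ABC with $n\ge2$, $R$ products and $\kappa\ne1$. Define

$$\nu=\frac{\|\mathcal Y\|^2}{|1-\kappa|^2n^3},\qquad\omega(\mathcal Y)=\log_n(R\nu).$$

Thus $1/\nu$ is the squared cosine of the angle between $\mathcal Y$ and $\mathcal X_n$. The squared distance from $\mathcal X_n$ to the line through $\mathcal Y$ is $n^3(1-1/\nu)$. So any $\tau<n^{3/2}$ guarantees that $\kappa\ne1$ and that

$$\nu\le(1-\tau^2/n^3)^{-1}. \tag{7}$$

**Theorem 8.** *Every such formula satisfies $\sigma_*\le\frac23\,\omega(\mathcal Y)$.*

*Proof.* Let $p\ge1$ and $D=n^p$, and let $\mathcal S$ be a unit tensor of size $D$. We construct an unbiased formula for $\mathcal S^{\otimes3}$. Put

$$\mathcal Z=\big(\mathcal Y/(1-\kappa)\big)^{\otimes2p},$$

and identify $\mathcal X_n^{\otimes2p}$ with $\mathcal X_{D^2}$. Then

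$$\operatorname{rank}\mathcal Z\le R^{2p},\qquad\langle\mathcal X_{D^2},\mathcal Z\rangle=D^6,\qquad\|\mathcal Z\|^2=\nu^{2p}D^6 .$$

Any two modes of $\mathcal X_{D^2}$ share one matrix index, which we split into two indices in $[D]$. We can therefore label the indices as follows. For each ordered pair $(i,j)$ of distinct modes, there is an index $\alpha_{ij}$ in mode $i$ and an index $\beta_{ij}$ in mode $j$. An entry of $\mathcal X_{D^2}$ is 1 if $\alpha_{ij}=\beta_{ij}$ for all six pairs, and 0 otherwise.

Arrange $\mathcal Z$ as a $D^6\times D^6$ matrix $\mathbf Z$, with rows indexed by the $\alpha_{ij}$ and columns by the $\beta_{ij}$. In this arrangement $\mathcal X_{D^2}$ is the identity matrix, and $\operatorname{tr}\mathbf Z=D^6$.

Let $\mathbf A$ be the $D^3\times D^6$ matrix with entries

$$\mathbf A_{(z_1,z_2,z_3),\alpha}=\mathcal S_{z_1\alpha_{12}\alpha_{13}}\ \mathcal S_{\alpha_{21}z_2\alpha_{23}}\ \mathcal S_{\alpha_{31}\alpha_{32}z_3}.$$

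We read a $D^3\times D^6$ matrix as a tensor of size $D^3$, with mode indices

$$(z_1,\beta_{21},\beta_{31}),\qquad(\beta_{12},z_2,\beta_{32}),\qquad(\beta_{13},\beta_{23},z_3).$$

Read in this way, $\mathbf A$ is $\mathcal S^{\otimes3}$. In particular, $\|\mathbf A\|=1$.

Let $\mathbf M$ be the Kronecker product of six independent, uniformly random $D\times D$ signed permutation matrices, one for each pair $(i,j)$. For every $D^6\times D^6$ matrix $\mathbf B$,

$$\mathbb E[\mathbf M\mathbf B\mathbf M^\top]=\mathbb E[\mathbf M^\top\mathbf B\mathbf M]=D^{-6}(\operatorname{tr}\mathbf B)\,\mathbf I. \tag{8}$$

Indeed, in each factor the signs remove the off-diagonal entries and the permutation averages the diagonal. This proves (8) for Kronecker products $\mathbf B$, and the general case follows by linearity.

Define $\hat{\mathcal Y}=\mathbf A\mathbf M\mathbf Z\mathbf M^\top$. Each factor of $\mathbf M$ acts on a single index, and the $i$th factor of $\mathbf A$ acts only on indices in mode $i$. Hence $\hat{\mathcal Y}$ is obtained from $\mathcal Z$ by separate linear maps on the three modes, and its rank is at most $R^{2p}$. By (8),

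$$\mathbb E\hat{\mathcal Y}=\mathbf A=\mathcal S^{\otimes3},\qquad
\mathbb E\|\hat{\mathcal Y}\|^2=\operatorname{tr}\big(\mathbf Z^*\,\mathbb E[\mathbf M^\top\mathbf A^*\mathbf A\mathbf M]\,\mathbf Z\big)=D^{-6}\|\mathbf Z\|^2=\nu^{2p}.$$

Now let $\mathcal T$ be a unit tensor of size $d$, and write $N=3L+t$ with $0\le t<3$. Take $p=\lceil L\log_nd\rceil$, and let $\mathcal S$ be $\mathcal T^{\otimes L}$ padded with zeros. Delete the padded indices from $\hat{\mathcal Y}$ and take the Kronecker product with $\mathcal T^{\otimes t}$. The result is an unbiased formula for $\mathcal T^{\otimes N}$. Its rank bound times its second moment is at most

$$d^4(R\nu)^{2p}=O\big(d^{2\omega(\mathcal Y)N/3}\big).$$

Thus $\sigma_{\rm ran}\le\frac23\omega(\mathcal Y)$, and Theorem 6 applies. ∎

By (7), a formula with 99% relative error, meaning $\tau=0.99\,n^{3/2}$, counts here as an exact formula with at most $51R$ products. Along a sequence of formulas with $n\to\infty$, any constant relative error below 1 has no effect on the limiting exponent.

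### 2.2 In finite precision arithmetic

A rank bound does not by itself bound the cost of the linear combinations in (1), or the number of digits they need. One more use of the expansion (6) controls both.

**Theorem 9.** *Let $d\ge2$, $\mathcal T\in\mathbb Z^{d\times d\times d}$ and $s>\sigma_*$. There is a deterministic algorithm which, given $N$ and vectors $\mathbf x,\mathbf y\in\mathbb Z^{d^N}$ with $b$-bit entries, computes $\mathcal T^{\otimes N}(\mathbf x,\mathbf y)$ exactly in $O(b^3d^{sN})$ bit operations. The algorithm and the implied constant depend on $\mathcal T$ and $s$.*

*Proof.* We may assume $\mathcal T\ne0$, so that $\mu=\|\mathcal T\|\ge1$. Expanding the inputs in binary reduces the problem to $b^2$ instances with entries in $\{0,\pm1\}$. Their results can be combined in $O(b^2(b+N)d^N)$ bit operations. Since $s>1$, it suffices to solve one such instance in $O(d^{sN})$ bit operations.

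Choose $s_0>\sigma_*$ and $0<\delta<1$ with $s_0+2\delta<s$. Then choose $a$ with $d^{a\delta}\ge d^2\mu$. By Theorem 6, for all large $L$ and $D=d^L$ there is a splitting

$$\mathcal T^{\otimes L}=\mathcal Y+\mathcal E,\qquad\operatorname{rank}\mathcal Y\le D^{s_0},\qquad\|\mathcal E\|<\mu^LD^{-a}.$$

Fix such an $L$ with $D>4$ and $2D^{s_0+2\delta}<D^s$. After a small perturbation, the formula for $\mathcal Y$ has coefficients in $\mathbb Q(\sqrt{-1})$. The same is then true of the direct formula for $\mathcal E$, which has $D^2$ products. These two fixed formulas are built into the algorithm.

Write $N=Lk+t$ with $0\le t<L$. With $\mathcal W_J$ as in (6), put

$$\mathcal Z=\sum_{|J|\le\delta k}\mathcal W_J\otimes\mathcal T^{\otimes t}.$$

We have $\|\mathcal Y\|\le2\mu^L$, and each omitted term contains more than $\delta k$ factors $\mathcal E$. Therefore

$$\|\mathcal Z-\mathcal T^{\otimes N}\|\le\mu^L\,2^k(2\mu^L)^kD^{-a\delta k}\le\mu^L(4/D^2)^k.$$

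Since $\|\mathbf x\|\|\mathbf y\|\le d^N\le D^{k+1}$, every entry of $\mathcal Z(\mathbf x,\mathbf y)$ is within $\mu^LD(4/D)^k$ of the correct integer. This is less than $1/2$ for all large $k$, so rounding the real parts gives the exact answer. The finitely many remaining values of $N$ are handled directly.

We evaluate each term of $\mathcal Z$ by Yates' method [23]. Suppose its $k+1$ factors have formulas with $R_0,\dots,R_k$ products. We pad these so that each $R_j\ge D$, which is harmless because $s_0>1$. Each of the three coefficient matrices of the term is a Kronecker product, and we apply it one factor at a time. Every intermediate vector has length at most

$$\prod_jR_j\le D^2D^{(s_0+2\delta)k},$$

and each entry costs a constant number of arithmetic operations. After clearing denominators, all numbers are Gaussian integers with $O(k)$ bits. There are at most $2^k$ terms, so the total cost is

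$$k^{O(1)}\big(2D^{s_0+2\delta}\big)^k=O(d^{sN}).\qquad∎$$

## 3 Consequences

### 3.1 Generalized convolution

Let $B$ be a fixed set with $d\ge2$ elements, and let $h:B\times B\to B$ be a partial function. The *generalized convolution* of $\mathbf x,\mathbf y\in\mathbb Z^{B^N}$ is given by $z_r=\sum x_py_q$, where the sum runs over all $p,q\in B^N$ with $h(p_j,q_j)=r_j$ for every $j$. It is the join step in many algorithms on tree decompositions. Brand et al. [7] compute it with exponent $2\omega/3$ using exact matrix multiplication. An approximate formula serves equally well.

**Corollary 10.** *Let $\mathcal Y$ be any ABC with $\kappa\ne1$, and let $s>\frac23\omega(\mathcal Y)$. Generalized convolution of $b$-bit integer vectors can be computed exactly and deterministically in $O(b^3d^{sN})$ bit operations.*

*Proof.* The convolution is the $N$th power of the tensor whose entry at $(p,q,r)\in B^3$ is 1 if $h(p,q)=r$ and 0 otherwise. Apply Theorems 8 and 9. ∎

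In particular, a numerical search that found a single formula with $R\nu<n^{9/4}$ would give an exact algorithm with exponent below $3/2$. The formula would not have to be converted into an exact one.

### 3.2 Correlation bounds and set cover

Theorem 9 shows that lower bounds for exact evaluation imply lower bounds on $\sigma_*$. These in turn give correlation bounds for the powers of one tensor with a finite description.

**Proposition 11.** *If $0\le s<\sigma_*$, there are $d\ge2$, $\epsilon>0$ and a unit tensor $\mathcal T$ of size $d$, proportional to a tensor of Gaussian integers, such that*

$$\operatorname{cor}(\mathcal T^{\otimes N},d^{sN})\le e^{-\epsilon N}\qquad\text{for all }N\ge1.$$

*Proof.* Choose $s<s'<\sigma_*=\sigma_{\rm cor}$. There is a unit tensor $\mathcal T_0$, of some size $d$, with

$$\operatorname{cor}(\mathcal T_0^{\otimes N},d^{s'N})^{1/N}\to e^{-c_0}<1.$$

Take $c$ from Proposition 2 with $\eta=s'-s$, and choose $0<c_1<\min\{c,c_0\}$. By density, there is a unit tensor $\mathcal T$, proportional to a tensor of Gaussian integers, with $|\langle\mathcal T_0,\mathcal T\rangle|\ge e^{-c_1}$.

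Suppose the limit in (2) equals 1 for $\mathcal T$ and $s$. For large $N$, Proposition 2 gives a $\mathcal Y'$ of rank at most $d^{s'N}$ within $e^{-cN}$ of $\mathcal T^{\otimes N}$. Since $\|\mathcal Y'\|\le2$,

$$\operatorname{cor}(\mathcal T_0^{\otimes N},d^{s'N})\ge\tfrac12\big(e^{-c_1N}-e^{-cN}\big).$$

This contradicts $c_1<\min\{c,c_0\}$. So the limit is below 1, and (2) gives the bound for every $N$. ∎

The *set cover conjecture* asserts that for every $\epsilon>0$ there is a $q$ such that no randomized algorithm solves set cover, with $m$ elements and sets of size at most $q$, in time $2^{(1-\epsilon)m}$. Björklund and Kaski [6] and Pratt [17] showed that it is incompatible with the asymptotic rank conjecture. Much less than an exact rank bound is needed for this conclusion.

We use two reductions from [17]. Let $\mathcal P_k$ be the tensor of size $\binom{3k}{k}$, indexed by $k$-subsets of $[3k]$, whose entry is 1 if the three sets partition $[3k]$ and 0 otherwise. The *balanced tripartitioning* problem asks whether $[3m]$ can be partitioned into three $m$-sets, one from each of three given families.

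- For fixed $k$ and $N=\lceil m/k\rceil$, balanced tripartitioning has a randomized algorithm whose cost, up to a factor polynomial in $m$, is that of $\big(27^k/\big(\binom{3k}{k}\binom{2k}{k}\big)\big)^N$ evaluations of $\mathcal P_k^{\otimes N}$ on bounded integers, plus the cost of permuting the input families before each evaluation [17, proof of Theorem 1.9].
- An algorithm for balanced tripartitioning with running time $O((8-\epsilon)^m)$, for some $\epsilon>0$, refutes the set cover conjecture [17, proof of Corollary 1.10, and Corollary 1.11].

**Corollary 12.**

1. *If $\sigma_{\rm cor}=1$, then for every $\eta>0$, two $m\times m$ integer matrices with $b$-bit entries can be multiplied exactly in $O(b^3m^{2+\eta})$ bit operations.*
2. *If $\sigma_{\rm cor}<\ln8/\ln(27/4)=1.0889\ldots$, then the set cover conjecture is false.*
3. *If the set cover conjecture is true, then the conclusion of Proposition 11 holds with $s=1.08$.*

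*Proof.* For the first statement, apply Theorem 9 to $\mathcal X_2$. It has size 4, and its $N$th power is $\mathcal X_{2^N}$.

For the second, choose $s>\sigma_*$ with $(27/4)^s<8$. We have $\binom{3k}{k}\le(27/4)^k$, and Stirling's formula gives $27^k/\big(\binom{3k}{k}\binom{2k}{k}\big)\le Ck$ for an absolute constant $C$. Each input family has at most $(27/4)^m$ members. Using Theorem 9 for the evaluations, we solve balanced tripartitioning in time

$$m^{O(1)}\big((Ck)^{1/k}(27/4)^s\big)^m.$$

The base is below 8 when $k$ is large enough.

The third statement follows from the second and Proposition 11. ∎

## 4 Conclusion

We have shown that, in the worst case over bilinear maps, weak correlation has the same exponent as arbitrarily high polynomial accuracy, and that this exponent suffices for exact integer computation. Randomization supplies a small gain in accuracy that is uniform over all tensors. Refinement accumulates that gain without accumulating its cost. The results are reductions, and they give no new numerical bound on $\omega$ or $\sigma$.

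Two questions remain open. The first is whether $\sigma_*=\sigma$. Each round of refinement enlarges the underlying tensor, and the residual becomes small but does not vanish, so we obtain no exact rank decomposition.

The second is whether matrix multiplication by itself has an exponent that is independent of the accuracy. Applied to $\mathcal X_2$, Theorems 8 and 9 give exact integer matrix multiplication with exponent $\frac43\omega(\mathcal Y)$, which is weaker than the known bounds. To reach $\omega(\mathcal Y)$ by our method, one would need to approximate powers of the residual $\mathcal X_n-\mathcal Y$ as cheaply as powers of $\mathcal X_n$.

## References

[1] J. Alman and B. Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.

[2] J. Alman and J. Liang. Low rank matrix rigidity: tight lower bounds and hardness amplification. arXiv:2502.19580, 2025.

[3] J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. FOCS, 2023.

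[4] I. Arad, A. Kitaev, Z. Landau and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162, 2013.

[5] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[6] A. Björklund and P. Kaski. The asymptotic rank conjecture and the set cover conjecture are not both true. STOC, 2024.

[7] C. Brand, R. Curticapean, B. Li and K. Pratt. Faster convolutions: Yates and Strassen revisited. arXiv:2505.22410, 2025.

[8] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.

[9] M. Christandl, K. Hoeberechts, H. Nieuwboer, P. Vrana and J. Zuiddam. Asymptotic tensor rank is characterized by polynomials. STOC, 2025.

[10] A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

[11] S. Hirahara and N. Shimizu. Error-correction of matrix multiplication algorithms. STOC, 2025.

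[12] J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.

[13] M. Karppa and P. Kaski. Probabilistic tensors and opportunistic Boolean matrix multiplication. SODA, 2019.

[14] P. Kaski and M. Michałek. A universal sequence of tensors for the asymptotic rank conjecture. arXiv:2404.06427, 2024.

[15] O. A. Malik and S. Becker. Randomization of approximate bilinear computation for matrix multiplication. arXiv:1905.07439, 2019.

[16] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[17] K. Pratt. A stronger connection between the asymptotic rank conjecture and the set cover conjecture. STOC, 2024. Numbering as in arXiv:2311.02774.

[18] A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing* 10, 1981.

[19] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR* 148, 1963.

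[20] V. Strassen. The asymptotic spectrum of tensors. *Journal für die reine und angewandte Mathematik* 384, 1988.

[21] Y. Uffenheimer and O. Weinstein. (Approximate) matrix multiplication via convolutions. arXiv:2510.22193, 2025.

[22] R. Yan and T. Gan. Approximate slice rank at finite and infinite places. arXiv:2612.27001, 2026.

[23] F. Yates. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.
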